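# The Price of the State Dimension in Distributionally Robust Model-based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing sample complexity bounds for distributionally robust reinforcement learning with kernelized dynamics grow at least cubically in the state dimension $d$ when the outputs are modelled independently. We study how much of this growth is necessary, for an arbitrary kernel and for Kullback–Leibler, chi-square and total variation uncertainty sets. If the data must serve all reward functions, every learner needs order $(\sqrt d\,D_\infty+d\,D_2)/\epsilon^2$ simulator queries, where $D_\infty\gtrsim D_2$ are two effective dimensions of the kernel. A new adaptive algorithm attains this rate. Non-adaptive samplers, including maximum variance reduction, need $d\,D_\infty/\epsilon^2$ queries, which can be $\sqrt d$ times more. For a single reward, maximum variance reduction needs only $D_\infty(1/\epsilon^2+\sqrt d/\epsilon)$ queries, and no reward-blind point estimate, ensemble or posterior predictive model does better. The bounds match up to constant rescalings of $\epsilon$ and factors polylogarithmic in the kernel's covering number.

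## 1 Introduction

A policy trained in a simulator is deployed in a system that differs from it. Distributionally robust reinforcement learning (RL) prepares for this by optimizing against the worst transition law near the simulator's. When simulation is expensive, it is natural to learn a model once and do all robust planning in that model.

Ramesh et al. [1] carry this out for dynamics $s'=f(s,a)+\omega$, where $\omega$ is Gaussian and $f$ lies in a reproducing kernel Hilbert space (RKHS). They query by maximum variance reduction (MVR) and plan around the posterior mean. For Kullback–Leibler (KL) and total variation (TV) sets their bound is of order $\beta_N^2d^2\Gamma_{Nd}/\epsilon^2$. For $\chi^2$ sets, $\epsilon^4$ replaces $\epsilon^2$. Here $\beta_N$ is a confidence parameter and $\Gamma_{Nd}$ is the multi-output information gain. With independent outputs, $\Gamma_{Nd}$ is at least $d$ times the scalar information gain. The bound is thus at least cubic in $d$, even if the kernel reads only a few features of the state.

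We ask how far this dependence can be reduced. The question has two versions. The analysis in [1] uses the data only through a uniform bound on $\|\hat f-f\|_2$, an event that does not involve the reward, so it serves *all rewards* at once. The theorems in [1] are stated for *one reward*. The two versions have different answers.

### 1.1 Related Work

For finite robust Markov decision processes (MDPs), Shi et al. [2] and Wang et al. [3] prove upper and lower bounds. The kernelized model appears in [4, 5, 6]. The confidence sets of Kakade et al. [6] have squared radius linear in $d$, so an upper bound linear in $d$ is to be expected. Our contributions are the lower bounds and the two upper bounds that go below linear.

For scalar outputs, Scarlett et al. [7] prove lower bounds by hiding a bump, and Vakili et al. [8] show that MVR nearly matches them. Ma and Scarlett [9] give a bandit lower bound for general kernels. Kayal et al. [10] and Hu and Simchi-Levi [11] study RL with transition *densities* in an RKHS, where there is no vector-valued drift. We know of no earlier characterization of the dependence on $d$ in the setting of [1].

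We borrow several ideas. Detecting a Gaussian mean costs $\sqrt d$ while estimating it costs $d$, as shown by Ingster's mixture method [12]. Repeatedly certifying and removing half of the remaining points is a device from active classification [13]. The high-dimensional bias of plug-in functionals is studied by Koltchinskii and Zhilova [14]. We also use the Kiefer–Wolfowitz argument [15] and the quantile representation of law-invariant risk measures [16].

### 1.2 Main Contributions

We prove a lower and an upper bound for each row below. The lower bounds hold for every kernel and lose no logarithmic factors.

| Guarantee | Learners | Number of queries |
|---|---|---|
| All rewards | arbitrary | $(\sqrt d\,D_\infty+d\,D_2)/\epsilon^2$ |
| All rewards | non-adaptive | $d\,D_\infty/\epsilon^2$ |
| One reward | plug-in methods, any sampler | $D_\infty(1/\epsilon^2+\sqrt d/\epsilon)$ |

Section 2 defines these terms, Section 3 gives the algorithms, and Section 4 states the theorems. Section 5 evaluates the rates for Matérn and finite-rank kernels.

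## 2 Problem Setting

**Dynamics:** Let $\mathcal S=\mathbb R^d$ and $\mathcal X=\mathcal S\times\mathcal A$. We take $\mathcal A$ finite to avoid measurable selection; its size plays no direct role. After rescaling the states, a query at $x\in\mathcal X$ returns $Y=f(x)+Z$ with fresh $Z\sim\mathcal N(0,I_d)$.

Let $k$ be a measurable kernel with $\max_xk(x,x)=1$, and put $\phi(x)=B\,k(x,\cdot)$. We assume that $\phi(\mathcal X)$ is compact and that
$$f\in\mathcal F=\{W\phi:\|W\|_{\rm HS}\le1\}.$$
This is the class of [1] with norm bound $B$ and multi-output kernel $k(x,x')\mathbf 1\{l=l'\}$. We write $|\cdot|$ for Euclidean and RKHS norms.

A lower bound for policies needs some choice between actions. We assume a *reset action* $a_0$ with $\phi(s,a_0)=0$ for all $s$. It can be appended to any problem without changing the effective dimensions below.

**Robust MDP:** Fix $\gamma\in(0,1)$ and put $H=1/(1-\gamma)$. Let $\mathrm{Div}$ be KL, $\chi^2$ or TV, and fix $\rho\ge0$, with $\rho<1$ for TV. Define
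$$\mathcal R_P(V)=\inf\{\mathbb E_{P'}V:\mathrm{Div}(P'\|P)\le\rho\}.$$
Given a measurable reward $r:\mathcal X\to[0,1]$ and a transition model $P$, the robust values of a stationary policy solve
$$Q_\pi(x)=r(x)+\gamma\mathcal R_{P(x)}(V_\pi),\qquad V_\pi(s)=\textstyle\sum_a\pi(a|s)Q_\pi(s,a).$$
The optimal values are $V^*$ and $Q^*$. A policy is $\epsilon$-optimal if $\|V^*-V_\pi\|_\infty\le\epsilon$. The true model is $P(x)=\mathcal N(f(x),I)$.

**Learning goals:** A learner makes $N$ queries, possibly at random, and does not see the reward. It is *non-adaptive* if it chooses all queries before seeing any response. Fix $\delta\in(0,1/8]$. Each goal must be met for every $f\in\mathcal F$.

- *Model estimation.* With probability $1-\delta$, the output satisfies $\sup_x|\hat f(x)-f(x)|\le\epsilon$.
- *All rewards.* The output is a map $r\mapsto\hat\pi_r$. With probability $1-\delta$, every $\hat\pi_r$ is $\epsilon$-optimal for its reward.
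- *One reward.* For each fixed $r$, the policy $\hat\pi_r$ is $\epsilon$-optimal with probability $1-\delta$.

A *plug-in method* builds a model whose next state at $x$ is $\Theta_x+Z$ and returns an optimal robust policy of that model. Here $\Theta_x$ is independent of $Z\sim\mathcal N(0,I)$, has an arbitrary data-dependent law, and is zero at reset pairs. This covers every point estimate, including that of [1]. It also covers ensemble mixtures and posterior predictive models under any prior.

**Effective dimensions:** A design is a probability measure $\mu$ on $\phi(\mathcal X)$. Put $\Sigma_\mu=\int\phi\otimes\phi\,d\mu$ and
$$\mathcal D(\lambda)=\max_\mu\operatorname{tr}\big[\Sigma_\mu(\Sigma_\mu+\lambda)^{-1}\big].$$
The operator in brackets is at most $I$ and at most $\Sigma_\mu/\lambda$. So if every $\phi(x)$ lies within $\tau$ of an $n$-dimensional subspace, then
$$\mathcal D(\lambda)\le n+\tau^2/\lambda.\tag{1}$$
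The function $\mathcal D$ decreases, and $\lambda\mathcal D(\lambda)$ increases continuously from $0$ to $B^2$. For $\eta\le B/2$, let $\lambda_\eta$ solve $\lambda\mathcal D(\lambda)=\eta^2$, and define
$$D_\infty(\eta)=\mathcal D(\lambda_\eta),\qquad D_2(\eta)=\mathcal D(\eta^2).$$
These count the degrees of freedom needed for accuracy $\eta$ uniformly and in mean square, respectively. A point mass gives $\mathcal D(\lambda)\ge B^2/(B^2+\lambda)$. Hence both are at least $3/4$, and $D_2\le\frac43D_\infty$.

Finally, let $\mathcal X_0$ be a smallest $\eta/2$-net of $\mathcal X$ for the distance $|\phi(x)-\phi(x')|$. Write $[x]$ for the nearest net point, and put $L(\eta)=\log\frac{B|\mathcal X_0|}{\eta\delta}$.

## 3 Sampling Algorithms

Throughout this section, $\eta\le\min(1,B/2)$, and $D_\infty,D_2,L$ are evaluated at $\eta$. Final estimates are read off at $[x]$ and set to zero at reset pairs. The proofs are in Appendix A.

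**Maximum variance reduction:** Let $M_i=N\lambda_\eta I+\sum_{j\le i}\phi(x_j)\otimes\phi(x_j)$. MVR chooses $x_{i+1}$ to maximize $\langle\phi(x),M_i^{-1}\phi(x)\rangle$ and computes
$$\hat f(x)=\textstyle\sum_iY_i\langle\phi(x_i),M_N^{-1}\phi(x)\rangle.$$
This is the algorithm of [1] with a tuned regularizer. It is non-adaptive.

**Lemma 1.** *If $N\ge6D_\infty L$, then $\hat f(x)=f(x)+b(x)+\xi(x)$ for every $x$. Here $b$ is deterministic with $|b(x)|\le7\eta$, and $\xi(x)\sim\mathcal N(0,v(x)I)$ with $v(x)\le48D_\infty/N$.*

**Fit, test and retire:** Making $|\xi(x)|$ smaller than $\eta$ requires $v\approx\eta^2/d$. Checking whether a proposed value is within $O(\eta)$ of $f(x)$ requires only $v\approx\eta^2/\sqrt d$. We therefore use MVR only for checking. The proposals come from a cheaper fit that is accurate at most points.

> **Algorithm 1.** Set $U=\mathcal X_0$, $n_1=\lceil(d+B^2)D_2/\eta^2\rceil$ and $n_2=\lceil48D_\infty(\sqrt{6dL}+9L)/\eta^2\rceil$. Repeat $\lceil2L\rceil$ times, or until $U$ is empty:
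>
> 1. **Fit.** Let $\mu$ be uniform on $U$. Query $n_1$ independent points from $\mu$, and set $g(x)=\frac1{n_1}\sum_iY_i\langle\phi(x_i),(\Sigma_\mu+\eta^2)^{-1}\phi(x)\rangle$.
> 2. **Test.** Run MVR twice on the same $n_2$ points with fresh responses, obtaining $f'$ and $f''$. Set $S(x)=\langle f'(x)-g(x),f''(x)-g(x)\rangle$.
> 3. **Retire.** For each $x\in U$ with $S(x)\le123\eta^2$, set $\hat f(x)=g(x)$ and remove $x$ from $U$.
>
> Set $\hat f=0$ on any points left in $U$.

**Lemma 2.** *With probability at least $1-\delta$, Algorithm 1 satisfies $\sup_x|\hat f([x])-f(x)|\le24\eta$.*

## 4 Sample Complexity

Below, $c,C,\epsilon_0>0$ depend only on $\gamma,\rho,B$ and the divergence. In particular, they depend on neither $d$ nor the kernel. **In lower bounds, $D_\infty$ and $D_2$ are evaluated at $C\epsilon$. In upper bounds, $D_\infty$, $D_2$ and $L$ are evaluated at $c\epsilon$.**

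**Theorem 1** (Sample complexity for all rewards). *Let $d\ge1$ and $\epsilon\le\epsilon_0$. The following hold for the all-rewards goal, and also for model estimation.*

*(a) Every learner needs*
$$N\ge c\,\frac{\sqrt d\,D_\infty+d\,D_2}{\epsilon^2}.$$

*(b) Algorithm 1, followed by robust planning, succeeds with*
$$N\le CL\,\frac{(\sqrt{dL}+L)D_\infty+d\,D_2}{\epsilon^2}.$$

*(c) Every non-adaptive learner needs $N\ge c\,d\,D_\infty/\epsilon^2$, and MVR succeeds with $N\le C(d+L)D_\infty/\epsilon^2$.*

The first term in (a) is the cost of finding where the model is wrong. The second is the cost of estimating it there. Part (c) shows that any analysis of MVR through a uniform bound on $|\hat f-f|$, such as Lemma 1 of [1], must be at least linear in $d$. Parts (b) and (c) show that MVR, although nearly optimal for one output, can be polynomially suboptimal for many.

The proof is in Appendices B and C. The lower bounds take three steps.

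**Step (i):** A suitable reward makes the best action at one state reveal on which side of a hyperplane $f(x)$ lies. Policies for all rewards therefore determine the model to accuracy $O(\epsilon)$.

**Step (ii):** We hide a bump where the learner samples least and give it a random direction. The learner cannot detect the bump, so it cannot redirect its queries. Let $u$ be uniform on $\{\pm d^{-1/2}\}^d$, and let $\mathbb P_0$ be the law of the experiment when $f=0$.

**Lemma 3.** *Let $\eta\le B/4$ and $T_0>0$. Consider a learner with $N\le T_0D_\infty(2\eta)/(16\eta^2)$. There are a point $x^*$ and models $f_u\in\mathcal F$ with $f_u(x^*)=\eta u$ whose laws $\mathbb P_u$ satisfy the following.*

*(a) If $T_0\le\sqrt d/4$, then $\mathbb E_u\mathbb P_u(G)\ge\mathbb P_0(G)-\frac14$ for every event $G$.*

*(b) If $T_0\le\sqrt d/4$ or the learner is non-adaptive, then for all events $G_u$,*
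$$\mathbb E_u\mathbb P_u(G_u)\le\tfrac14+e^{T_0/2}\big(\mathbb E_u\mathbb P_0(G_u)\big)^{1/2}.$$

**Step (iii):** For the term $d\,D_2$, we place a Gaussian prior on about $D_2$ directions. We choose them from an optimal design, so that no query is unusually informative.

**A single reward:** The guarantee stated in [1] is cheaper, but plug-in methods still pay for the dimension.

**Theorem 2** (Sample complexity of plug-in methods for one reward). *Let $d\ge1$ and $\epsilon\le\epsilon_0$. Every plug-in method that meets the one-reward goal, adaptive or not, needs*
$$N\ge c\,D_\infty\Big(\frac1{\epsilon^2}+\frac{\sqrt d}{\epsilon}\Big).$$
*MVR followed by robust planning meets it with $N\le C\,D_\infty\big(L/\epsilon^2+\sqrt d/\epsilon\big)$.*

For large $d$, MVR thus finds a good policy long before its model is accurate. The next lemma explains why: isotropic error of variance $v$ changes a robust backup by about $\sqrt v+v\sqrt d$, although its length is about $\sqrt{vd}$.

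**Lemma 4.** *Let $V:\mathcal S\to[0,H]$ be measurable, $F(\theta)=\mathcal R_{\mathcal N(\theta,I)}(V)$ and $K=(2+\rho)H$. Then $F$ is $K$-Lipschitz, and for $\xi\sim\mathcal N(0,vI)$,*
$$\mathbb E|F(\theta+\xi)-F(\theta)|\le K\big(\sqrt v+3v\sqrt d\big).$$

The lower bound in Theorem 2 plays two rewards against each other. A half-space reward forbids shrinking the estimate much, since that erases the signal. A ball reward forbids keeping much estimation noise, since that pushes the next state outward. With too few samples, no model satisfies both. Appendix D gives the proof.

## 5 Examples

**Matérn kernels:** Suppose that, away from the reset action, $k$ is a Matérn-$\nu$ kernel of $p$ known features ranging over $[0,1]^p$, with $p$ and $\nu$ fixed. Its eigenvalues under the uniform law are of order $j^{-(2\nu+p)/p}$. A grid of $n$ points spans every $\phi(x)$ to within $O(n^{-\nu/p})$ [17, 18]. With (1), these facts give $\mathcal D(\lambda)\asymp\lambda^{-p/(2\nu+p)}$, so
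$$D_\infty\asymp\epsilon^{-p/\nu},\qquad D_2\asymp\epsilon^{-2p/(2\nu+p)},\qquad L\asymp\log\tfrac1{\epsilon\delta}.$$

| Result | Queries, up to logarithms |
|---|---|
| Bound of [1], KL and TV, fixed regularizer | $d^{3+3p/(2\nu)}\epsilon^{-2-p/\nu}$ |
| All rewards, non-adaptive | $d\,\epsilon^{-2-p/\nu}$ |
| All rewards, minimax | $\sqrt d\,\epsilon^{-2-p/\nu}+d\,\epsilon^{-2-2p/(2\nu+p)}$ |
| One reward, plug-in | $\epsilon^{-2-p/\nu}+\sqrt d\,\epsilon^{-1-p/\nu}$ |

The last three rows are tight, and their logarithms do not involve $d$. Up to those logarithms, adaptivity saves a factor $\min\{\sqrt d,\ \epsilon^{-p^2/(\nu(2\nu+p))}\}$.

**Finite rank:** For a kernel of rank $n$ and small $\epsilon$, we have $D_\infty\asymp D_2\asymp n$ and $L=O(n\log\frac1{\epsilon\delta})$. If $n=O(d)$, as for linear dynamics in clipped coordinates, the all-rewards complexity is $dn/\epsilon^2$ up to a logarithm. MVR attains it.

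## 6 Conclusions

The cubic dependence on the state dimension can be lowered to $d$ for non-adaptive learners serving all rewards. Adaptivity lowers it to $\sqrt d$ in the $D_\infty$ term. For plug-in methods with one reward, only a term of order $D_\infty\sqrt d/\epsilon$ remains. Our lower bounds show that none of these can be reduced further.

The results have three limits. First, the lower bounds do not track the horizon or the radius. Second, if the kernel resolves all $d$ state coordinates, $L$ is typically of order $d$ up to logarithms. The lower bounds then remain valid and Theorem 1(c) remains tight, but the other upper bounds no longer improve on it. Third, Theorem 2 concerns plug-in methods only. It does not cover learners that use the reward, or that plan with less noise than the simulator has.

## Appendix A: Guarantees for the Sampling Algorithms

### A.1 Proof of Lemma 1

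Write $\lambda=\lambda_\eta$, $D=D_\infty$ and $\tau_i=\max_x\langle\phi(x),M_i^{-1}\phi(x)\rangle$. The sequence $\tau_i$ is nonincreasing.

By (1), $D\le|\mathcal X_0|+D/4$. Hence $1+\log(1+B^2/\lambda)\le2L$. The determinant lemma and the inequality $\log(1+t)\le\frac t{1+t}(1+\log(1+t))$ give
$$\sum_{i<N}\log(1+\tau_i)=\log\det\frac{M_N}{N\lambda}\le2DL.$$
So at most $3DL\le N/2$ indices $i<N$ have $\tau_i>1$.

Fix $\tau\le1$. The indices $i<N$ with $\tau_i\in(\tau/2,\tau]$ form an interval $a,\dots,a+n-1$. Let $S=M_{a+n}-M_a$, and let $t_j$ be the eigenvalues of $M_a^{-1/2}SM_a^{-1/2}$. Then
$$\sum_j\log(1+t_j)\ge n\log(1+\tfrac\tau2)\ge\frac{n\tau}3,\qquad\sum_jt_j\le n\tau,$$
$$\sum_j\frac{t_j}{1+t_j}=\operatorname{tr}[S(M_a+S)^{-1}]\le\operatorname{tr}[S(N\lambda+S)^{-1}]\le D.$$
For all $t\ge0$ we have $\log(1+t)\le\frac t6+\frac{2t}{1+t}$. This is clear for $t\le1$, and for $t\ge1$ it follows from $\log(1+t)-t/6\le\log6-5/6<1$. Therefore $n\le12D/\tau$.

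Summing over the dyadic levels $\tau=1,\frac12,\dots$ that are at least $\tau_N$ gives $N/2\le24D/\tau_N$. Thus $\tau_N\le48D/N$.

The bias is $b(x)=-N\lambda WM_N^{-1}\phi(x)$, so $|b(x)|^2\le N\lambda\tau_N\le48\eta^2$. The variance is $v(x)=\sum_i\langle\phi(x_i),M_N^{-1}\phi(x)\rangle^2\le\tau_N$. ∎

### A.2 Proof of Lemma 2

Condition on the earlier rounds, and put $\Sigma=\Sigma_\mu$ and $\lambda=\eta^2$.

**Fit.** We have $g=\widehat W\phi$ with $\mathbb E\widehat W=W-\lambda W(\Sigma+\lambda)^{-1}$. The squared bias in $L^2(\mu)$ is
$$\|\lambda W(\Sigma+\lambda)^{-1}\Sigma^{1/2}\|_{\rm HS}^2\le\lambda/4.$$
Since $\mathbb E[|Y_i|^2\mid x_i]\le d+B^2$, the variance is at most
$$\frac{d+B^2}{n_1}\operatorname{tr}[\Sigma^2(\Sigma+\lambda)^{-2}]\le\eta^2.$$
By Markov's inequality, the expected fraction of $U$ on which $|g-f|>2\eta$ is below $1/2$.

**Test.** Condition also on $g$, fix $x$, and let $\Delta=f(x)+b(x)-g(x)$. By Lemma 1,
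$$S(x)=|\Delta|^2+\langle\Delta,\xi'+\xi''\rangle+\langle\xi',\xi''\rangle,$$
where $\xi',\xi''$ are independent $\mathcal N(0,vI)$ vectors. For $|z|<1$, the log moment generating function of $\langle\xi',\xi''\rangle/v$ is $-\frac d2\log(1-z^2)\le\frac{dz^2}{2(1-|z|)}$.

Take $t=3L$. With probability at least $1-4e^{-t}$,
$$\big|S(x)-|\Delta|^2\big|\le2|\Delta|\sqrt{vt}+v(\sqrt{2dt}+t)\le\tfrac12|\Delta|^2+\eta^2,\tag{2}$$
by the choice of $n_2$. A union bound gives (2) at all points and rounds with probability at least $1-\delta/2$.

**Retire.** Assume (2). If $|g(x)-f(x)|\le2\eta$, then $|\Delta|\le9\eta$ and $x$ is retired. Conversely, a retired point has $|\Delta|^2\le248\eta^2$, so $|g(x)-f(x)|\le23\eta$.

The expectation of $|U|\cdot\mathbf 1\{\text{(2) has held so far}\}$ therefore shrinks by a factor of at least two in each round. It ends below $2^{-2L}|\mathcal X_0|\le\delta/2$. Finally, $|f(x)-f([x])|\le\eta/2$. ∎

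## Appendix B: Lower Bounds for Model Estimation

**Lemma 5** (Regularized Kiefer–Wolfowitz). *Let $q_\mu(x)=\langle\phi(x),(\Sigma_\mu+\lambda)^{-1}\phi(x)\rangle$. Every design has $\max_xq_\mu(x)\ge\mathcal D(\lambda)/2$. Some design has $\max_xq_\mu(x)=\int q_\mu\,d\mu$.*

*Proof.* For any design $\mu'$, put $\Sigma=\Sigma_\mu+\Sigma_{\mu'}$. By monotonicity,
$$\operatorname{tr}[\Sigma_{\mu'}(\Sigma_{\mu'}+\lambda)^{-1}]\le\operatorname{tr}[\Sigma(\Sigma+\lambda)^{-1}]\le\operatorname{tr}[\Sigma(\Sigma_\mu+\lambda)^{-1}]\le2\max q_\mu.$$
For the second claim, take a maximizer of $\log\det(I+\Sigma_\mu/\lambda)$, which exists by compactness. The derivative toward the point mass at $x$ is $q_\mu(x)-\int q_\mu\,d\mu$, and it must be nonpositive. ∎

### B.1 Proof of Lemma 3

Let $\mu$ be the expected empirical distribution of the queries under $\mathbb P_0$. Put $\lambda=\lambda_{2\eta}$ and $D=D_\infty(2\eta)$. Choose $x^*$ with $q=q_\mu(x^*)\ge D/2$, and define
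$$w=\frac\eta q(\Sigma_\mu+\lambda)^{-1}\phi(x^*),\qquad g(x)=\langle w,\phi(x)\rangle,\qquad f_u(x)=g(x)u.$$
Then $g(x^*)=\eta$ and
$$\int g^2d\mu+\lambda|w|^2=\eta^2/q\le2\eta^2/D.$$
Since $\lambda D=4\eta^2$, we get $|w|\le1$, so $f_u\in\mathcal F$. The energy $T=\sum_ig(x_i)^2$ has $\mathbb E_0T\le T_0/8$, and hence $\mathbb P_0(T>T_0)\le1/8$.

Consider a modified experiment with responses $Y_i=c_iu+Z_i$. Set $c_i=g(x_i)$ while $\sum_{j\le i}g(x_j)^2\le T_0$, and $c_i=0$ afterwards. Add one last response, hidden from the learner, with $c_{N+1}\ge0$ chosen so that $\sum_ic_i^2=T_0$. Call the resulting law $\mathbb P'_u$. It agrees with $\mathbb P_u$ on events contained in $\{T\le T_0\}$.

The likelihood ratio of $\mathbb P'_u$ against the null is $R_u=\exp(\langle u,\sum_ic_iY_i\rangle-T_0/2)$. The $c_i$ are predictable and their squares sum to $T_0$. Iterated conditioning therefore gives $\mathbb E_0\exp\langle z,\sum_ic_iY_i\rangle=e^{T_0|z|^2/2}$ for every $z\in\mathbb R^d$. It follows that
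$$\mathbb E_0[R_uR_{u'}]=e^{T_0\langle u,u'\rangle},\qquad\mathbb E_0(\mathbb E_uR_u)^2=\cosh(T_0/d)^d\le e^{T_0^2/(2d)}.$$
If $T_0\le\sqrt d/4$, the TV distance from $\mathbb E_u\mathbb P'_u$ to the null is at most $\frac12(e^{1/32}-1)^{1/2}<1/8$. Applying this to $G\cap\{T\le T_0\}$ proves (a).

The same bound gives $\mathbb E_u\mathbb P_u(T>T_0)\le1/4$. For a non-adaptive learner this holds for every $T_0$, because the law of $T$ does not depend on $f$. By Cauchy–Schwarz,
$$\mathbb P_u(G_u,\ T\le T_0)\le e^{T_0/2}\mathbb P_0(G_u)^{1/2}.$$
Averaging over $u$ and applying Jensen's inequality proves (b). ∎

### B.2 The estimation bounds

**Proposition 1.** *Let $\eta\le B/60$. A learner that estimates the model to accuracy $\eta$ has*
$$N\ge\frac{\sqrt d\,D_\infty(6\eta)}{576\,\eta^2}\qquad\text{and}\qquad N\ge\frac{d\,D_2(30\eta)}{60\,\eta^2}.$$
*If it is non-adaptive, it also has $N\ge d\,D_\infty(6\eta)/(1152\,\eta^2)$.*

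*Proof.* **First bound.** Suppose it fails. Apply Lemma 3(a) with height $3\eta$, $T_0=\sqrt d/4$ and $G=\{|\hat f(x^*)|\le\eta\}$. We have $\mathbb P_0(G)\ge7/8$ and $\mathbb P_u(G)\le1/8$, a contradiction.

**Non-adaptive bound.** For $d\le3$ it follows from the first bound. For $d\ge4$, suppose it fails. Apply Lemma 3(b) with height $3\eta$, $T_0=d/8$ and $G_u=\{|\hat f(x^*)-3\eta u|\le\eta\}$.

On $G_u$, the unit vector along $\hat f(x^*)$ has inner product at least $\sqrt8/3$ with $u$. Hoeffding's inequality gives $\mathbb E_u\mathbb P_0(G_u)\le e^{-3d/8}$. Hence $7/8\le1/4+e^{-d/8}$, which is false.

**Second bound.** Take $\lambda=(30\eta)^2$ and the design $\mu$ from the second claim of Lemma 5. Let $\psi=(\Sigma_\mu+\lambda)^{-1/2}\phi$. Then
$$q:=\max_x|\psi(x)|^2=\int|\psi|^2d\mu\ge\tfrac12D_2(30\eta),\qquad\int\psi\otimes\psi\,d\mu\preceq I.$$
Put $m=\lceil q/2\rceil$, so that $q/2\le m\le4q$. The mean squared distance of $\psi$ from any $j$-dimensional subspace is at least $q-j$. We can therefore greedily choose points $z_1,\dots,z_m$ such that the vectors $\psi(z_j)$ have Gram determinant at least $(q/2)^m$.

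Let $w_1,\dots,w_d$ be independent centered isotropic Gaussian vectors in their span, with precision $\alpha=8md/\lambda$. Set $f_l=\langle w_l,\psi\rangle$. Then $\mathbb E\|W\|_{\rm HS}^2\le1/8$. So $f\in\mathcal F$ with probability at least $7/8$, and the learner succeeds with probability at least $3/4$.

Whatever the query rule, the $w_l$ are independent Gaussians given the data. Their precision matrix has trace at most $m\alpha+Nq$, and hence determinant at most $(\alpha+2N)^m$. The posterior density of $(f(z_j))_{j\le m}\in\mathbb R^{md}$ is thus at most $\big(\frac{\alpha+2N}{\pi q}\big)^{md/2}$.

Success puts this vector in a ball of radius $\eta\sqrt m$ determined by the data. That ball has volume at most $(2\pi e\eta^2/d)^{md/2}$. Therefore
$$\frac34\le\Big(\frac{2e\eta^2(\alpha+2N)}{dq}\Big)^{md/2}.$$
The fraction must be at least $9/16$. Its $\alpha$ term is at most $64e/900<0.194$. Hence $N\ge dq/(30\eta^2)$. ∎

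## Appendix C: Sample Complexity Bounds for All Rewards

### C.1 Proof of Lemma 4

**Gaussian sets.** For a set $A$ of positive Lebesgue measure, put
$$p(\theta)=\Pr(\theta+Z\in A),\qquad\ell=-\log p,\qquad\Lambda_A=\log(1+\ell).$$
Let $\mathbb E_A$ denote expectation given $\theta+Z\in A$. Jensen's inequality gives $\mathbb E_AX\le\log\mathbb Ee^X+\ell$. Apply this to linear functions of $Z$, and to $X=z(|Z|^2-d)$, for which $\log\mathbb Ee^X\le dz^2/(1-2|z|)$ when $|z|<1/2$. Optimizing yields
$$\Big|\frac{\nabla p}p\Big|=|\mathbb E_AZ|\le\sqrt{2\ell},\qquad\Big|\frac{\Delta p}p\Big|=\big|\mathbb E_A|Z|^2-d\big|\le2\sqrt{d\ell}+2\ell.$$
Consequently $|\nabla\Lambda_A|\le1$, and
$$|\Delta\Lambda_A|=\Big|-\frac{\Delta p/p}{1+\ell}+\frac{\ell\,|\nabla p/p|^2}{(1+\ell)^2}\Big|\le5\sqrt d.$$
The Gaussian Poincaré inequality bounds the variance of $\Lambda_A(\theta+\xi)$ by $v$. The heat equation shows that its mean differs from $\Lambda_A(\theta)$ by at most $\frac52v\sqrt d$. Thus
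$$\mathbb E|\Lambda_A(\theta+\xi)-\Lambda_A(\theta)|\le\sqrt v+3v\sqrt d.\tag{3}$$

**Robust backups.** Let $A_y=\{V\le y\}$ and $p_y(\theta)=\Pr(\theta+Z\in A_y)$. We claim that
$$|F(\theta)-F(\theta')|\le(2+\rho)\int_0^H|\Lambda_{A_y}(\theta)-\Lambda_{A_y}(\theta')|\,dy,\tag{4}$$
where null sets $A_y$ contribute zero. Together with $|\nabla\Lambda_A|\le1$ and (3), this proves the lemma.

For KL and $\chi^2$,
$$F(\theta)=H-\sup_w\int_0^H\!\!\int_0^{p_y(\theta)}w(t)\,dt\,dy,$$
where $w$ ranges over nonincreasing probability densities on $[0,1]$ with divergence at most $\rho$ from the uniform law. Indeed, decreasing rearrangement of a likelihood ratio preserves its divergence and bounds the mass it gives to each $A_y$. Conversely, $w(U)$ attains all these bounds when $U$ is uniform and $V$ is its own quantile function evaluated at $U$. Such a $U$ exists because the Gaussian law has no atoms.

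Since $\mathrm{KL}\le\chi^2$, data processing gives $\log(1/t)\int_0^tw\le\rho+\log2$ in both cases. Hence
$$w(t)\le\frac1t\int_0^tw\le\frac{2+\rho}{t(1+\log(1/t))}=(2+\rho)\Big|\frac{\mathrm d}{\mathrm dt}\log\big(1+\log\tfrac1t\big)\Big|.$$
Integrating between $p_y(\theta)$ and $p_y(\theta')$ gives (4).

For TV, moving the top $\rho$ of the mass toward the infimum of $V$ shows that
$$F(\theta)=H-\int_{\inf V}^H\min(1,p_y(\theta)+\rho)\,dy.$$
Then (4) follows from $t(1+\log(1/t))\le1$. ∎

### C.2 Rewards that test the model

Let $h(p)$ be the least $q$ with $\mathrm{Div}(\mathrm{Ber}(q)\|\mathrm{Ber}(p))\le\rho$. If $0<P(A)<1$, then $\mathcal R_P(\mathbf 1_A)=h(P(A))$. Data processing gives one inequality, and rescaling $P$ on $A$ and its complement attains it.

The function $h$ is convex, because the divergences are jointly convex. Also $h(0)=0$, and $h$ is positive near $1$. Fix $p_0=\Phi(z_0)\in[1/2,1)$ with $h(p_0)>0$, where $\Phi$ is the standard normal distribution function. Let $A_\circ$ be the centered ball of standard Gaussian measure $p_0$.

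There are $\kappa\in(0,h(p_0)]$ and $d_0$, depending only on $\rho$ and the divergence, such that
$$\kappa\le\frac{h(p)-h(p_0)}{p-p_0}\le\frac1\kappa\quad(p\ne p_0),\qquad\Phi(z_0+z)\ge p_0+\kappa z\quad(0\le z\le1),\tag{5}$$
$$\Pr(\theta+Z\in A_\circ)\le p_0-\kappa\min(1,|\theta|^2/\sqrt d)\quad(d\ge d_0).\tag{6}$$
In (5), the first part follows from convexity and the second from positivity of $\Phi'$.

For (6), put $a=|\theta|^2$. The law of $|\theta+Z|^2$ is that of an independent sum $X+Y$, with $X\sim\chi^2_d$, $Y\sim\chi^2_{2J}$ and $J\sim\mathrm{Poisson}(a/2)$. Let $R$ be the radius of $A_\circ$. By the local central limit theorem, for large $d$ the density of $X$ is at least $c/\sqrt d$ on $[R^2-\sqrt d,R^2]$. Since $\mathbb EY=a$ and $\mathbb EY^2=a^2+4a$, Cauchy–Schwarz gives
$$p_0-\Pr(\theta+Z\in A_\circ)\ge c\,\mathbb E\frac Y{Y+\sqrt d}\ge\frac{ca}{a+4+\sqrt d}\ge\frac c6\min\Big(1,\frac a{\sqrt d}\Big).$$

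Fix $x^*=(s^*,a^*)$ with $a^*\ne a_0$. Say that a policy *accepts* if $\pi(a^*|s^*)>1/2$.

**Lemma 6.** *For every ball or half-space $A$ and every $t\in[0,1]$, there is a reward with the following properties. Let $P$ be any model with positive densities and $P(s,a_0)=\mathcal N(0,I)$. Put $m=h(P(x^*)(A))-t$.*

*(a) If $|m|>16\epsilon/\gamma$, an $\epsilon$-optimal policy accepts exactly when $m>0$.*

*(b) An optimal policy can accept only if $m\ge0$.*

*Proof.* Let $h_0=h(\Pr(Z\in A))$. Define
$$r(s,a_0)=\tfrac12+\tfrac18\mathbf 1_A(s),\qquad r(x^*)=r(s^*,a_0)+\tfrac\gamma8(h_0-t),$$
and $r=0$ elsewhere. Let $c_0$ solve $c_0=\frac12+\gamma(c_0+h_0/8)$, and consider
$$V=c_0+\tfrac18\mathbf 1_A+\tfrac\gamma8\max(m,0)\mathbf 1_{\{s^*\}}.$$
The last term is nonnegative, and it has mean zero under the rescaled law that minimizes the mass of $A$. Hence $\mathcal R_{P(x)}(V)=c_0+h(P(x)(A))/8$ for every $x$.

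In the backup of $V$, the pair $x^*$ therefore has advantage $\gamma m/8$ over resetting. Every other non-reset pair is at least $3/8$ worse than resetting. So $V$ solves the optimality equation and equals $V^*$. Both claims now follow from
$$V^*(s^*)-V_\pi(s^*)\ge\textstyle\sum_a\pi(a|s^*)\big(V^*(s^*)-Q^*(s^*,a)\big).\qquad∎$$

For the lower bounds, set $\eta=65\epsilon/(\gamma\kappa^5)$, and take $\epsilon_0$ small enough that $\eta\le\min(1,B/240)$.

The *half-space test* with base point $\theta_0$ and unit direction $u$ is the reward of Lemma 6 with
$$A=\{s:\langle u,s-\theta_0\rangle\ge-z_0\},\qquad t=h(p_0)+\kappa^2\eta/2.$$
By (5) and Lemma 6(a), a policy that is $\epsilon$-optimal under $f$
$$\text{accepts if }\langle u,f(x^*)-\theta_0\rangle\ge\eta,\quad\text{and does not accept if }\langle u,f(x^*)-\theta_0\rangle\le0.\tag{7}$$

### C.3 Proof of Theorem 1

**Lower bounds.** Proposition 1 covers model estimation. We reduce model estimation to the all-rewards goal.

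By Arzelà–Ascoli, $\mathcal F$ has a finite $\eta$-net in the uniform norm. For each pair $f',f''$ in the net at distance greater than $3\eta$, pick $x^*$ where they differ by more than $3\eta$. Let $u$ be the unit vector along $f''(x^*)-f'(x^*)$. Apply the half-space test with base point $f'(x^*)+\eta u$. Declare $f''$ the winner if the learner's policy accepts, and $f'$ otherwise.

Suppose the learner succeeds. By (7), a net element within $\eta$ of $f$ wins all its comparisons. Any undefeated element is then within $4\eta$ of $f$. Proposition 1 at accuracy $4\eta$ gives (a) and the lower bound in (c).

**Upper bounds.** Now let $\eta$ be the accuracy parameter of Section 3. Algorithm 1 uses at most $\lceil2L\rceil(n_1+2n_2)$ queries and has error at most $24\eta$.

For MVR, Gaussian concentration gives $|\xi(x)|\le\sqrt{v(x)}(\sqrt d+\sqrt{2L})$ on all of $\mathcal X_0$ with probability at least $1-\delta$. By Lemma 1, $C(d+L)D_\infty/\eta^2$ queries give uniform error at most $9\eta$.

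Suppose the uniform error is at most $24\eta$. Lemma 4 and the $\gamma$-contraction of the Bellman operator show that the value of every policy, under every reward, changes by at most $24HK\eta$. An optimal policy of the learned model is therefore $48HK\eta$-optimal. Take $\eta=\epsilon/(48(2+\rho)H^2)$. ∎

## Appendix D: Sample Complexity Bounds for One Reward

### D.1 The lower bound in Theorem 2

Take $\eta=65\epsilon/(\gamma\kappa^5)$ as in Appendix C.2, and put $\zeta=\kappa^3\eta/4$. The sampler does not see the reward, so we may choose rewards after obtaining $x^*$ from Lemma 3.

Let $G_u$ be the event that the returned policy accepts the half-space test at $x^*$ with base point $0$ and direction $u$. By (7),
$$\mathbb P_u(G_u)\ge7/8,\qquad\mathbb P_0(G_u)\le1/8.$$

**Step (i): the first term.** With $T_0=1/4$, Lemma 3(b) would give $7/8\le1/4+e^{1/8}/\sqrt8$, which is false. Hence $N>D_\infty(2\eta)/(64\eta^2)$.

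If $d<d_0$ or $\zeta\sqrt d<16$, then $\epsilon\sqrt d$ is bounded by a constant, and this already proves the bound. Otherwise take $T_0=\zeta\sqrt d/4$, and suppose that $N\le T_0D_\infty(2\eta)/(16\eta^2)$.

**Step (ii): the model cannot add much spread.** Write $\Theta=\Theta_{x^*}$, and let $\mathbb E_\Theta$ average over it with the data fixed. Use the reward of Lemma 6 with $A=A_\circ$ and $t=h(p_0)-\kappa^2\zeta$. Let $G$ be the event that the returned policy accepts.

Under $f=0$ the margin is $\kappa^2\zeta>16\epsilon/\gamma$, so $\mathbb P_0(G)\ge7/8$. Lemma 3(a) then gives
$$\mathbb E_u\mathbb P_u(G\cap G_u)\ge\tfrac78-\tfrac14-\tfrac18=\tfrac12.\tag{8}$$
On $G$, apply Lemma 6(b) to the learned model. By (5), that model gives $A_\circ$ probability at least $p_0-\kappa\zeta$. By (6),
$$\mathbb E_\Theta\min(1,|\Theta|^2/\sqrt d)\le\zeta.$$
Put $\Theta'=\Theta\,\mathbf 1\{|\Theta|^2\le\sqrt d\}$ and $m=\mathbb E_\Theta|\Theta'|$. On $G$, we have $\Theta'\ne\Theta$ with probability at most $\zeta$, and $m^2\le\zeta\sqrt d$.

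**Step (iii): the model must correlate with $u$.** On $G_u$, Lemma 6(b) and (5) give
$$\mathbb E_\Theta\Phi(z_0+\langle u,\Theta\rangle)\ge p_0+2\zeta.$$
Since $\Phi$ is 1-Lipschitz, on $G\cap G_u$ we have
$$X(u):=\mathbb E_\Theta|\langle u,\Theta'\rangle|\ge\zeta.$$

Fix data in $G$. Then $X(u)$ is $m$ times an average of terms $|\langle u,e\rangle|$ over unit vectors $e$. Jensen's and Hoeffding's inequalities give $\mathbb E_ue^{zX(u)}\le2e^{z^2m^2/(2d)}$ for $z\ge0$. So $X(u)\ge\zeta$ for at most a fraction $2e^{-\zeta\sqrt d/2}$ of the directions $u$.

Under $\mathbb P_0$ the data do not depend on $u$, so $\mathbb E_u\mathbb P_0(G\cap G_u)\le2e^{-\zeta\sqrt d/2}$. Lemma 3(b) now yields
$$\mathbb E_u\mathbb P_u(G\cap G_u)\le\tfrac14+\sqrt2\,e^{-\zeta\sqrt d/8}<\tfrac12,$$
contradicting (8). Thus $N>\kappa^3\sqrt d\,D_\infty(2\eta)/(256\eta)$. ∎

### D.2 The upper bound in Theorem 2

Fix the reward, and let $F$ be the function of Lemma 4 for the true optimal value $V^*$. This function does not depend on the data. Run MVR with accuracy parameter $\eta$ and
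$$N\ge CD_\infty\big(L/\eta^2+\sqrt d/\eta\big).$$

Apply Lemmas 1 and 4, Gaussian concentration for the $K$-Lipschitz function $F$, and a union bound. With probability at least $1-\delta$, every $x\in\mathcal X_0$ satisfies
$$|F(\hat f(x))-F(f(x)+b(x))|\le K\Big((1+\sqrt{2L})\sqrt{v(x)}+3v(x)\sqrt d\Big)\le K\eta.$$
Adding the bias and the rounding error gives $\sup_x|F(\hat f([x]))-F(f(x))|\le9K\eta$.

Let $\hat Q$ be the optimal action value of the learned model. By contraction, $\|\hat Q-Q^*\|_\infty\le9HK\eta$. A policy $\hat\pi$ that is greedy for $\hat Q$ satisfies
$$\|V^*-V_{\hat\pi}\|_\infty\le2\|\hat Q-Q^*\|_\infty+\gamma\|V^*-V_{\hat\pi}\|_\infty.$$
Its loss is therefore at most $18H^2K\eta$. Take $\eta=\epsilon/(18(2+\rho)H^3)$. ∎

Rounding to the net only keeps $d$ out of the logarithm. The noise part of the MVR coefficient operator has expected squared Hilbert–Schmidt norm at most $dD_\infty/(N\lambda_\eta)\le dD_\infty$. So with probability at least $1-\delta$, the estimate $\hat f$ is Lipschitz in $\phi$ with constant $1+\sqrt{dD_\infty/\delta}$. Refining the net by that factor proves the same bound, with failure probability $2\delta$, for the unrounded posterior mean used in [1].
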